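\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathbb B}

\begin{document}

\title{Least favourable likelihood ratio limits for non-convex restrictions and reduced-rank multivariate generalised linear models}
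\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a singular point of a hypothesis, the likelihood ratio statistic converges to the squared distance from a normal vector to a cone, in the metric of the Fisher information. For convex cones this limit is a mixture of chi-square laws, and its worst case is classical. Rank restrictions lead to cones that are not convex. We prove that for every closed cone the limit is stochastically bounded by a chi-square mixture whose weights come from the probabilities that random half-subspaces miss the cone, with equality exactly for convex cones. This determines the least favourable limit over all information matrices. It is $\chi^2_\ell$ or an equal mixture of $\chi^2_\ell$ and $\chi^2_{\ell+1}$, where $\ell$ is the largest dimension of a subspace that meets the cone only at the origin. We deduce the smallest constant critical value that makes the rank test in multivariate generalised linear models asymptotically valid at every null point. For testing singularity of a square coefficient matrix, the degrees of freedom grow as the logarithm of its order. The results are illustrated with the dimensions of a study of marital status.
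\end{abstract}

\noindent{\it Keywords:} M-estimation; rank restriction; non-convex cone; chi-bar-square distribution; Crofton formula; waist inequality

\section{Introduction}

Consider the normal linear model $Y=BX+\epsilon$ with a $k\times r$ coefficient matrix $B$, and let $d<\min(k,r)$. Anderson (1951) showed that the likelihood ratio statistic $\Lambda_n$ for the hypothesis $\rank(B)\le d$ satisfies
\begin{equation}\label{anderson}
\Lambda_n\ \rightsquigarrow\ \chi^2_c,\qquad c=(k-d)(r-d),
\end{equation}
when the rank is exactly $d$. When the rank is smaller the limit is stochastically smaller [see Schott (1984)], so one chi-square critical value serves for the whole hypothesis. This depends on the Kronecker form of the covariance matrix of the least squares estimator.

Yee and Hastie (2003) carried reduced-rank regression over to multivariate generalised linear models. Bura, Duarte, Forzani, Smucler and Sued (2018) supplied the asymptotic theory, by studying concave M-estimation over sets that need not be convex or closed. They require the restricted set to be a smooth manifold near the true parameter, which for a rank restriction means that the fitted rank is the true one. If the rank is overstated, the true parameter is a singular point. Moreover, the Fisher information depends on the design and on nuisance parameters, and in general it has no Kronecker form. We ask what replaces the number $c$ in \eqref{anderson}.

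The same question arises for every non-convex restriction. By Chernoff (1954), the limit of $\Lambda_n$ is the squared distance from a normal vector to the tangent cone of the hypothesis. For a convex cone the limit is a chi-bar-square law, that is, a mixture of chi-square laws (Shapiro (1985), McCoy and Tropp (2014)). Its worst case over all covariance matrices was found by Perlman (1969) and tabulated by Kodde and Palm (1986).

Drton (2009) showed that non-convex cones produce laws outside this family, such as minima of chi-square variables and eigenvalues of Wishart matrices, and he bounded them using tractable subsets and supersets of the cone. For rank hypotheses, Cragg and Donald (1993) suggested that the regular limit \eqref{anderson} should dominate the singular ones. Chen and Fang (2019) gave a $2\times2$ counterexample for a related Wald-type statistic and proposed a bootstrap test. Concordet (2026) proved dominance for semidefinite rank constraints when the information is isotropic or the corank is one. To our knowledge, neither the chi-bar-square theorem nor Perlman's bound has had a counterpart for general cones.

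In this paper we (a) show that the chi-bar-square theorem holds as an inequality for every closed cone, (b) find the exact least favourable limit for every closed cone, and (c) apply these results to the rank test in multivariate generalised linear models, where the worst case is already approached within the multinomial logit model. The degrees of freedom in (b) are given by the largest subspace that the cone \emph{avoids}. For testing whether a $100\times100$ coefficient matrix is singular, counting dimensions gives $1$ degree of freedom, replacing the cone by a maximal subspace inside it gives $100$, and the exact answer is $12$. The proof of (a) rests on an identity for random hyperplane sections of a convex body. It also gives an elementary proof, and an extension, of the waist inequality for odd maps on the sphere.

Throughout, $|x|$ is the Euclidean norm, $\|x\|_{\I}^2=x^T\I x$, $\B$ is the closed unit ball, and $P_L$ is the projection onto a subspace or closed convex cone $L$. A cone is a nonempty set that is stable under multiplication by nonnegative scalars. The letter $G$ denotes a standard normal vector, and $\rightsquigarrow$ denotes convergence in distribution. For $t\ge0$ and integers $j\ge0$ we write
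\[
Q_j(t)=\pr(\chi^2_j>t),\qquad Q_{j+1/2}(t)=\tfrac12\{Q_j(t)+Q_{j+1}(t)\},
\]
where $\chi_0^2=0$. A half-integer subscript thus stands for an equal mixture.

\section{M-estimators and non-convex restrictions}

Let $M_n$ be a random criterion function on $\Xi\subset\real^N$, and let $\xi_0\in\Xi$ be the true parameter. The main example is the average log-likelihood $M_n(\xi)=n^{-1}\sum_{i=1}^n m_\xi(Z_i)$ of a random sample. Following Bura et al.\ (2018), an estimator with values in a given set is a \emph{strong M-estimator} over that set if its criterion value is within $o_p(n^{-1})$ of the supremum.

\begin{condition}\label{C1}
The set $\Xi$ is open and convex, and $M_n$ is finite and concave on $\Xi$. There are a positive definite matrix $\I$ and random vectors $\Delta_n\rightsquigarrow N(0,\I^{-1})$ such that, for each $u\in\real^N$,
\[
n\{M_n(\xi_0+u/\sqrt n)-M_n(\xi_0)\}=u^T\I\Delta_n-\tfrac12u^T\I u+o_p(1).
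\]
\end{condition}

\subsection{Restricted M-estimators}

Let $\Xi^{\res}$ be any subset of $\Xi$ whose closure contains $\xi_0$. Define
\[
\Lambda_n=2n\Big\{\sup_{\Xi}M_n-\sup_{\Xi^{\res}}M_n\Big\},\qquad
\T=\{u:\dist(\xi_0+tu,\Xi^{\res})=o(t)\text{ as }t\downarrow0\}.
\]
The tangent cone $\T$ is a closed cone. The set $\Xi^{\res}$ is \emph{Chernoff regular} at $\xi_0$ if $\T$ contains every limit of $(\xi_j-\xi_0)/t_j$ with $\xi_j\in\Xi^{\res}$ and $t_j\downarrow0$. All semi-algebraic sets have this property (Drton (2009), Lemma 3.3).

The next proposition reduces the problem to one about cones. It is a version of Chernoff's theorem, obtained by standard convexity arguments [see Geyer (1994) and Hjort and Pollard (2011)]. Section~\ref{proofs} contains its proof and those of all later statements.

\begin{proposition}\label{chernoff}
Under Condition~\ref{C1},
\begin{equation}\label{reduction}
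\Lambda_n\le\inf_{u\in\T}\|\Delta_n-u\|^2_{\I}+o_p(1).
\end{equation}
If $\Xi^{\res}$ is Chernoff regular at $\xi_0$, then \eqref{reduction} holds with equality, so that $\Lambda_n\rightsquigarrow\dist^2(G,\I^{1/2}\T)$. In that case, strong M-estimators $\widehat\xi_n$ over $\Xi$ and $\widehat\xi_n^{\res}$ over $\Xi^{\res}$ satisfy
\begin{equation}\label{gain}
n\|\widehat\xi_n-\xi_0\|_{\I}^2-n\|\widehat\xi_n^{\res}-\xi_0\|_{\I}^2=\Lambda_n+o_p(1).
\end{equation}
\end{proposition}

\subsection{A chi-bar-square bound for every cone}

A \emph{half-subspace} of dimension $j\ge1$ is a set $\{x\in L:\omega^Tx\ge0\}$, where $L$ is a $j$-dimensional subspace and $0\ne\omega\in L$. We say that a subspace or half-subspace \emph{misses} a cone if their only common point is the origin.

\begin{definition}
Let $C\subset\real^N$ be a closed cone. For $1\le j\le N$, let $\gamma_j(C)$ be the probability that a uniformly distributed half-subspace of dimension $j$ misses $C$. Put $\gamma_0(C)=1$, $\gamma_{N+1}(C)=0$ and
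\[
w_j(C)=\gamma_j(C)-\gamma_{j+1}(C),\qquad 0\le j\le N .
\]
\end{definition}

The sequence $\gamma_j(C)$ is nonincreasing, so the $w_j(C)$ are probability weights.

\begin{theorem}\label{slicing}
For every closed cone $C\subset\real^N$ and every $t\ge0$,
\begin{equation}\label{chibar}
\pr\{\dist^2(G,C)>t\}\ \le\ \sum_{j=0}^Nw_j(C)\,Q_j(t).
\end{equation}
Equality holds for all $t$ if and only if $C$ is convex. More generally, if $\varphi(x,y)$ is bounded, measurable and nondecreasing in $y$, then
\begin{equation}\label{master}
\E\,\varphi\{|G|^2,\dist^2(G,C)\}\ \le\ \sum_{j=0}^Nw_j(C)\,\E\,\varphi(|G|^2,\,G_1^2+\dots+G_j^2).
\end{equation}
\end{theorem}

For convex $C$, the equality combines the conic Steiner and Crofton formulas, and the $w_j(C)$ are the conic intrinsic volumes in reverse order [see Amelunxen, Lotz, McCoy and Tropp (2014)]. For non-convex sets, the closest result we know is the escape theorem of Gordon (1988). It bounds the probability of meeting a random subspace in terms of Gaussian width, but it does not give a comparison of distributions that is exact for subspaces.

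The idea of the proof is simplest when $C=-C\ne\{0\}$. Let $K=\conv(C\cap\B)$ and let $h_K(x)=\max_{v\in K}v^Tx$, so that $\dist^2(x,C)=|x|^2-h_K(x)^2$. For a uniformly distributed hyperplane $L$ we prove the equality in law
\[
h_K(G)^2\ \stackrel{d}{=}\ h_{K\cap L}(G)^2+\chi^2_1,
\]
with independent summands. As $K\cap L$ contains $C\cap L\cap\B$, cutting both the cone and the space by $L$ makes the distance stochastically larger. We then cut repeatedly.

\subsection{The least favourable limit}

The weights $w_j(\I^{1/2}\T)$ depend on $\I$. The existence of a subspace or half-subspace of given dimension that misses the cone does not.

\begin{definition}
For a closed cone $C$, let $\ell(C)$ be the largest dimension of a subspace that misses $C$. The \emph{index} of $C$ is $\nu(C)=\ell(C)+\frac12$ if some half-subspace of dimension $\ell(C)+1$ misses $C$, and $\nu(C)=\ell(C)$ otherwise.
\end{definition}

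The index is unchanged by invertible linear maps. If $C=-C$, then $\nu(C)=\ell(C)$.

\begin{theorem}\label{least}
For every closed cone $C\subset\real^N$ and every $t\ge0$,
\begin{equation}\label{lf}
\sup_{\I}\ \pr\{\dist^2(G,\I^{1/2}C)>t\}=Q_{\nu(C)}(t),
\end{equation}
where the supremum is over all positive definite matrices. One sequence of matrices approaches the supremum for all $t$. Consequently, under Condition~\ref{C1} and with no regularity assumption on $\Xi^{\res}$,
\begin{equation}\label{valid}
\limsup_{n\to\infty}\pr(\Lambda_n>t)\le Q_{\nu(\T)}(t),\qquad t>0.
\end{equation}
\end{theorem}

The index of a subspace is its codimension, as in Wilks' theorem. A nonzero convex cone that contains no line has index $N-\frac12$, which gives Perlman's bound. A cone defined by $c$ homogeneous equations of odd degree has index at most $c$, by the Borsuk--Ulam theorem. For such a tangent cone, the usual $\chi^2_c$ critical value is valid for every information matrix, however singular the cone may be.

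Inequality \eqref{master} also has a purely geometric consequence. Let $\sigma$ be the uniform probability on the sphere $S^{N-1}$, and let $A_\theta$ be the set of points within angle $\theta$ of $A$.

\begin{corollary}\label{waist}
Let $0\le m\le N-1$. Suppose that a closed set $A\subset S^{N-1}$ meets every closed hemisphere of every great $m$-sphere. This holds, in particular, if $A=-A$ and $A$ meets every great $m$-sphere. Then
\[
\sigma(A_\theta)\ge\sigma\big((S^{N-1-m})_\theta\big)\qquad\text{for all }\theta\ge0,
\]
where $S^{N-1-m}$ is a great sphere of codimension $m$.
\end{corollary}

By the Borsuk--Ulam theorem, the corollary applies to the zero set of an odd continuous map $S^{N-1}\to\real^m$. That case is Theorem 4.1 of Akopyan and Karasev (2020), the odd version of the waist theorem of Gromov (2003). They note that the intersection property bounds the $(N-1-m)$-dimensional volume through Crofton's formula, and they use equivariant convex partitions of the sphere to treat neighbourhoods. Corollary~\ref{waist} shows that the intersection property alone suffices.

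\section{The rank test in reduced-rank multivariate generalised linear models}

\subsection{Multivariate generalised linear models}

We use the model of Bura et al.\ (2018). The data are independent copies of $(X,Y)$, where $X=(X_1,X_2)\in\real^r\times\real^{p-r}$. Given $X=x$, the response has density $\exp\{\eta_x^TT(y)-\psi(\eta_x)\}$ with respect to a fixed measure. The natural parameter space is $\real^k\times\mathcal H_2$, with $\mathcal H_2$ open and convex, and
\begin{equation}\label{model}
\eta_x=\begin{pmatrix}\overline\eta_1+\beta_1x_1+\beta_2x_2\\ \overline\eta_2\end{pmatrix}=F(x)\xi .
\end{equation}
Here $\beta_1\in\real^{k\times r}$, $\beta_2\in\real^{k\times(p-r)}$, and $\xi$ collects the entries of $(\overline\eta_1,\beta_1,\beta_2,\overline\eta_2)$. The component $\overline\eta_2\in\mathcal H_2$ may be absent. We take $M_n$ to be the average conditional log-likelihood.

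\begin{condition}\label{C2}
Let $\I(x,\xi)=F(x)^T\nabla^2\psi(F(x)\xi)F(x)$. The supremum of $\|\I(X,\xi)\|$ over some neighbourhood of $\xi_0$ is integrable, and $\I=\E\,\I(X,\xi_0)$ is positive definite.
\end{condition}

The \emph{efficient information} for $\beta_1$ is the Schur complement in $\I$ of the block of the remaining parameters. Theorem~\ref{least} maximises over all information matrices, so we need to know which ones a generalised linear model can produce. Up to scale and approximation, it can produce all of them.

\begin{proposition}\label{universal}
Consider the multinomial logit model with $k+1$ categories and $p-r\ge k(r+1)$. Fix any true value $\beta_{01}\in\real^{k\times r}$ and any positive definite quadratic form $\Omega$ on $\real^{k\times r}$. There is a sequence of finitely supported laws for $X$ and of true values for $(\overline\eta_1,\beta_2)$, each satisfying Condition~\ref{C2}, along which positive multiples of the efficient information for $\beta_1$ converge to $\Omega$.
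\end{proposition}

\subsection{Partial reduced-rank multivariate generalised linear models}

For $d<\min(k,r)$, the partial reduced-rank model is $\Xi^{\res}=\{\xi:\rank(\beta_1)=d\}$. Its closure in $\Xi$ is the hypothesis $\rank(\beta_1)\le d$, and both sets give the same likelihood ratio statistic $\Lambda_n$.

Let $\ell(k,r,d)$ be the largest dimension of a subspace of $\real^{k\times r}$ in which every nonzero matrix has rank greater than $d$. Put
\[
\ell_s=\ell(k-s,r-s,d-s)\quad(0\le s\le d),\qquad \ell^*=\max_{0\le s\le d}\ell_s .
\]
Then $\ell_d=c=(k-d)(r-d)$. Also $\ell^*\le(k-d)r$, since a matrix whose last $k-d$ rows vanish has rank at most $d$.

\begin{theorem}\label{ranktest}
Suppose that the true coefficient matrix $\beta_{01}$ in \eqref{model} has rank $s\le d$.
\begin{itemize}
\item[(a)] Under Condition~\ref{C2}, $\Lambda_n\rightsquigarrow\Lambda$, where $\pr(\Lambda>t)\le\pr(\chi^2_{\ell_s}>t)$ for all $t$.
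\item[(b)] If $p-r\ge k(r+1)$, there is a sequence of multinomial logit models with this $\beta_{01}$ and with finitely supported predictors, each satisfying Condition~\ref{C2}, along which $\Lambda\rightsquigarrow\chi^2_{\ell_s}$.
\end{itemize}
Hence, for $0<\alpha<1$, the $1-\alpha$ quantile of $\chi^2_{\ell^*}$ is the smallest constant $t$ such that $\limsup_n\pr(\Lambda_n>t)\le\alpha$ at every null point of every model \eqref{model} that has the given $(k,r,d)$ and satisfies Condition~\ref{C2}.
\end{theorem}

Anderson's critical value is therefore valid in all these models exactly when $\ell^*=c$. The numbers $\ell(k,r,d)$ have long been studied in algebra and topology, and we use three known facts.
\begin{itemize}
\item[(F1)] $\ell(j,j,j-1)=\rho(j)$, the Hurwitz--Radon number. Here $\rho(j)=8a+2^b$ if $j$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$ (Adams (1962), Adams, Lax and Phillips (1965)).
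\item[(F2)] A bilinear map $f$ is \emph{nonsingular} if $f(x,y)=0$ implies $x=0$ or $y=0$. Let $k\#r$ be the least $m$ for which there is a nonsingular bilinear map $\real^k\times\real^r\to\real^m$. Then $k\#r\le k+r-1$, with equality if and only if the binary expansions of $k-1$ and $r-1$ have no digit $1$ in a common position [see Sumi, Miyazaki and Sakata (2017), Proposition 2.4].
\item[(F3)] The complex $(a+e)\times(b+e)$ matrices of rank at most $e$ form an irreducible cone of codimension $ab$ and degree
\[
\delta(a,b,e)=\prod_{i=1}^a\prod_{j=1}^b\frac{i+j+e-1}{i+j-1}.
\]
This is Giambelli's formula [see Harris and Tu (1984)].
\end{itemize}

\begin{corollary}\label{values}
\begin{itemize}
\item[(a)] If $k=r$ and $d=k-1$, then $\ell_s=\rho(k-s)$ and
\[
\ell^*=\rho\big(2^{\lfloor\log_2k\rfloor}\big)\le2\log_2k+2 .
\]
\item[(b)] If $d=1$, then $\ell^*=kr-k\#r$. Thus $\ell^*=c$ if and only if the binary expansions of $k-1$ and $r-1$ have no digit $1$ in a common position.
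\item[(c)] If $\delta(k-d,r-d,d-s)$ is odd, then $\ell_s=c$.
\end{itemize}
\end{corollary}

In case (a), the largest limiting rejection probability of Anderson's nominal $5\%$ test is $0.147$ for $k=2$, $0.428$ for $k=4$ and $0.871$ for $k=8$. On the other hand, that test is valid for every design whenever the true corank $k-s$ is odd.

\begin{remark}
By \eqref{gain}, $\Lambda$ is also the limiting reduction in squared error obtained by imposing the rank restriction. For $s=d$ it is $\chi^2_c$, in agreement with the efficiency gain found by Bura et al.\ (2018). If the rank is overstated, the reduction remains nonnegative and $\chi^2_{\ell_s}$ is its sharp stochastic upper bound.
\end{remark}

\begin{remark}
Let $\sqrt n(\widetilde\xi_n-\xi_0)\rightsquigarrow N(0,W)$ with $W$ nonsingular, and let $\widehat W_n\to W$ in probability. The criterion $M_n(\xi)=-\frac12(\widetilde\xi_n-\xi)^T\widehat W_n^{-1}(\widetilde\xi_n-\xi)$ satisfies Condition~\ref{C1}, and $\Lambda_n$ is then the minimum distance statistic of Cragg and Donald (1997). Its least favourable limit at rank $s$ is therefore also $\chi^2_{\ell_s}$. The dominance suggested by Cragg and Donald (1993) holds for all $W$ if and only if $\ell^*=c$.
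\end{remark}

\section{Application: Rank tests for the marital status study}

The workforce study analysed by Yee and Hastie (2003) and Bura et al.\ (2018) has a response with four categories, so $k=3$. Besides age and education, there are twelve binary predictors. Three describe lifestyle (\texttt{binge}, \texttt{smokenow}, \texttt{sun}) and nine are psychological. Both analyses restrict the coefficients of all twelve to have rank one. Table~\ref{table} gives the degrees of freedom for testing rank restrictions on this block and on its two parts. The entries depend only on $(k,r,d)$, and no data were refitted.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrc}
\toprule
Restricted predictors & $r$ & $d$ & $c$ & $\ell^*$ & $(k-d)r$ & Worst level of $\chi^2_c$ test\\
\midrule
All binary & 12 & 1 & 22 & 24 & 24 & 0.086\\
 & 12 & 2 & 10 & 12 & 12 & 0.107\\
Psychological & 9 & 1 & 16 & 16 & 18 & 0.050\\
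 & 9 & 2 & 7 & 8 & 9 & 0.080\\
Lifestyle & 3 & 1 & 4 & 5 & 6 & 0.091\\
 & 3 & 2 & 1 & 2 & 3 & 0.147\\
\bottomrule
\end{tabular}
\caption{Anderson's degrees of freedom $c$, the exact value $\ell^*$, and the bound $(k-d)r$ given by a subspace inside the hypothesis. The last column is the supremum, over all models with the given $(k,r,d)$, of the limiting level of Anderson's nominal $5\%$ test.}
\label{table}
\end{table}

To verify the table, note that multiplying vectors of quaternions by the span of $1,\mathrm i,\mathrm j$ gives $3\#12=12$, $3\#8=8$ and $3\#3\le4$. Also $3\#3>3$ by (F1), and $3\#9=11$ by (F2). The rows with $d=1$ follow from Corollary~\ref{values}(b), and the last row from Corollary~\ref{values}(a). For $d=2$, an $m$-dimensional space of $3\times r$ matrices whose nonzero members have full rank is the same as a nonsingular bilinear map $\real^3\times\real^m\to\real^r$. So $\ell_0=12$ for $r=12$ and $\ell_0=8$ for $r=9$, while $\ell_s\le r-s$ for $s\ge1$.

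For the rank-one model fitted in the two papers, replacing the $5\%$ critical value $33.92$ by $36.42$ gives a test that is asymptotically valid whatever the design. For a rank-one restriction on the psychological variables, no correction is needed. The last column is a worst case over designs and is not an estimate of the level in this particular study.

\section{Discussion}

For a smooth hypothesis, the degrees of freedom of the likelihood ratio test can be described either as the codimension of the tangent space or as the largest dimension of a subspace that misses it. Theorem~\ref{least} shows that the second description extends to all singularities, with a possible extra half for one-sided cones. The resulting critical value needs no estimate of the information matrix, no tuning parameter and no simulation of non-convex projections. Finding it is a problem of linear algebra. For rank restrictions this problem contains the determination of $k\#r$, which is open in general, but any upper bound on $\ell^*$ yields a valid test.

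As in Bura et al.\ (2018), the limits are taken at a fixed true distribution. We do not claim validity along parameter sequences that drift towards a singularity as $n$ grows. Theorem~\ref{ranktest}(b) uses $k(r+1)$ unrestricted predictors; with fewer, the upper bound holds but need not be sharp. Finally, we have compared a restricted model with the full model. A test between two nested non-convex models leads to a difference of two squared distances, for which our upper bound remains valid but may be far from sharp.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{chernoff}]
After a linear change of parameter, $\I$ is the identity. Put
\[
\zeta_n(u)=2n\{M_n(\xi_0+u/\sqrt n)-M_n(\xi_0)\},\qquad U_n=\sqrt n(\Xi^{\res}-\xi_0).
\]
The concave functions $\zeta_n(u)-2u^T\Delta_n$ converge pointwise in probability to $-|u|^2$. By the convexity lemma of Pollard (1991), such convergence is uniform on compact sets. Thus
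\begin{equation}\label{quad}
\zeta_n(u)=|\Delta_n|^2-|u-\Delta_n|^2+o_p(1)\quad\text{uniformly on compact sets.}
\end{equation}
Let $R\ge1$. Suppose that $|\Delta_n|\le R$ and that the remainder in \eqref{quad} is at most $1$ on $3R\B$. Then $\zeta_n\le-2$ on the boundary of this ball. By concavity and $\zeta_n(0)=0$, the same holds outside the ball. Since $0$ is in the closure of $U_n$, we have $\sup_{U_n}\zeta_n\ge0$ and $\dist(\Delta_n,U_n)\le R$. Hence both suprema in $\Lambda_n$, and this distance, may be computed within $3R\B$. As $R$ is arbitrary, \eqref{quad} gives
\[
\Lambda_n=\dist^2(\Delta_n,U_n)+o_p(1).
\]
It also shows that $\sqrt n(\widehat\xi_n-\xi_0)=\Delta_n+o_p(1)$, and that $u_n=\sqrt n(\widehat\xi^{\res}_n-\xi_0)$ is $O_p(1)$ with $|u_n-\Delta_n|^2=\Lambda_n+o_p(1)$.

By the definition of $\T$, $\limsup_n\dist(x,U_n)\le\dist(x,\T)$ for all $x$. Under Chernoff regularity, $\dist(x,U_n)\to\dist(x,\T)$. Distance functions are $1$-Lipschitz, so both statements hold uniformly on compact sets. This proves \eqref{reduction} and its equality version.

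In the regular case there are therefore $v_n\in\T$ with $v_n-u_n=o_p(1)$. Let $v_n'$ be the projection of $\Delta_n$ onto $\{tv_n:t\ge0\}\subset\T$. Then
\[
|v_n-v_n'|^2\le|\Delta_n-v_n|^2-|\Delta_n-v_n'|^2\le|\Delta_n-v_n|^2-\dist^2(\Delta_n,\T)=o_p(1).
\]
Since $|\Delta_n|^2-|v_n'|^2=|\Delta_n-v_n'|^2$, we obtain \eqref{gain}.
\end{proof}

Theorem~\ref{slicing} needs three lemmas. The first is the classical description, going back to Crofton, of the exterior of a plane convex set by its tangent lines [see Santal\'o (1976)]. We prove it without smoothness assumptions. Write $e_\theta=(\cos\theta,\sin\theta)^T$ and $e'_\theta=(-\sin\theta,\cos\theta)^T$.

\begin{lemma}\label{planar}
Let $A\subset\real^2$ be a compact convex set containing the origin. Put $h(\theta)=\max_{y\in A}y^Te_\theta$ and $R(\theta)=\max\{t\ge0:te_\theta\in A\}$. For every $\lambda>0$,
\begin{equation}\label{plane}
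\int_0^{2\pi}e^{-\lambda R(\theta)^2/2}\,d\theta
=\frac\lambda2\int_0^{2\pi}e^{-\lambda h(\theta)^2/2}\int_{\real}e^{-\lambda u^2/2}\,|u-h'(\theta)|\,du\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
The function $h$ is Lipschitz, so $\Phi(\theta,u)=h(\theta)e_\theta+ue'_\theta$ is locally Lipschitz on $[0,2\pi)\times\real$. Almost everywhere, $\partial_\theta\Phi=(h'-u)e_\theta+he'_\theta$ and $\partial_u\Phi=e'_\theta$. The absolute Jacobian is thus $|u-h'(\theta)|$.

The preimages of a point $x$ correspond to the solutions $\theta$ of $\max_{y\in A}(y-x)^Te_\theta=0$. There are none if $x$ is interior to $A$, and the boundary of $A$ is a null set. For $x\notin A$, consider the closed convex cone
\[
\{e\in\real^2:(y-x)^Te\le0\text{ for all }y\in A\}.
\]
Since $A-x$ is compact and does not contain $0$, the interior of this cone is exactly the set where $\max_{y\in A}(y-x)^Te<0$. The interior is nonempty by strict separation, and the cone is not the whole plane. Its boundary therefore consists of two rays, and $x$ has exactly two preimages.

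Now $|\Phi|^2=h^2+u^2$. By the area formula for Lipschitz maps (Evans and Gariepy (1992), Section 3.3), the right side of \eqref{plane} equals $\lambda\int_{\real^2\setminus A}e^{-\lambda|x|^2/2}dx$. In polar coordinates this is the left side.
\end{proof}

We apply Lemma~\ref{planar} to a Gaussian image of a convex set. The rotation of two normal vectors in the next proof is the device of Maurey and Pisier [see Pisier (1986)]. Support functions of sections are upper semicontinuous in the cutting subspaces, so all the quantities below are measurable.

\begin{lemma}\label{gauss}
Let $K\subset\real^j$ be a compact convex set containing the origin. Let $L$ be a uniformly distributed subspace of dimension $j-1$, independent of $G$. For every $\lambda>0$,
\begin{equation}\label{identity}
\E\,e^{-\lambda h_{K\cap L}(G)^2/2}=\E\Big[\big\{1+\lambda|\nabla h_K(G)|^2\big\}^{1/2}\,e^{-\lambda h_K(G)^2/2}\Big].
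\end{equation}
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$, and put
\[
G_\theta=G\cos\theta+G'\sin\theta,\qquad G'_\theta=-G\sin\theta+G'\cos\theta .
\]
For each $\theta$, the pair $(G_\theta,G_\theta')$ has the law of $(G,G')$. Apply Lemma~\ref{planar} to the set $A=\{(v^TG,v^TG'):v\in K\}$. For this set,
\[
h(\theta)=h_K(G_\theta),\qquad R(\theta)=\max\{v^TG_\theta:v\in K,\ v^TG'_\theta=0\}.
\]
In particular, $R(\theta)$ has the law of $h_{K\cap L}(G)$.

The Lipschitz function $h_K$ is differentiable almost everywhere. So for each $\theta$, with probability one, $h'(\theta)$ is the inner product of $\nabla h_K(G_\theta)$ and $G'_\theta$. Given $G_\theta$, it is normal with mean zero and variance $b=|\nabla h_K(G_\theta)|^2$. If $Z\sim N(0,b)$ and $U\sim N(0,1/\lambda)$ are independent, then
\[
\frac\lambda2\int_{\real}e^{-\lambda u^2/2}\,\E|u-Z|\,du
=\frac\lambda2\sqrt{\frac{2\pi}\lambda}\;\E|U-Z|
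=\frac\lambda2\sqrt{\frac{2\pi}\lambda}\sqrt{\frac2\pi\Big(\frac1\lambda+b\Big)}=\sqrt{1+\lambda b}.
\]
Taking expectations in \eqref{plane}, using Fubini's theorem and dividing by $2\pi$ gives \eqref{identity}.
\end{proof}

Let $C$ be a closed cone and $K=\conv(C\cap\B)$. Minimising the distance along each ray of $C$ shows that
\begin{equation}\label{pyth}
\dist^2(x,C)=|x|^2-h_K(x)^2 .
\end{equation}

\begin{lemma}\label{step}
Let $C\subset\real^j$ be a closed cone, $K=\conv(C\cap\B)$ and $\gamma=\gamma_j(C)$. With $L$ as in Lemma~\ref{gauss}, put
\[
V=|G|^2,\quad V'=|P_LG|^2,\quad D=V-h_K(G)^2,\quad \widetilde D=V'-h_{K\cap L}(G)^2 .
\]
For every bounded measurable $\varphi$,
\begin{equation}\label{onestep}
\E\varphi(V,D)-\E\varphi(V,\widetilde D)=\gamma\,\{\E\varphi(V,V)-\E\varphi(V,V')\}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\{h_K=0\}$ is the polar cone of $C$, which is convex. The half-space $\{x:G^Tx\ge0\}$ misses $C$ exactly when $G$ is interior to the polar cone. The boundary of a convex set is null, so $\pr\{h_K(G)=0\}=\gamma$.

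Where $h_K$ is differentiable, its gradient at $x$ is the unique maximiser of $v^Tx$ over $K$. If $h_K(x)=0$, this maximiser is $0$. If $h_K(x)>0$, the maximum is attained at a unit vector of $C$, so $|\nabla h_K(x)|=1$. Therefore \eqref{identity} reads
\begin{equation}\label{laplace}
\E\,e^{-\lambda h_{K\cap L}(G)^2/2}=\gamma+\sqrt{1+\lambda}\,\big\{\E\,e^{-\lambda h_K(G)^2/2}-\gamma\big\}.
\end{equation}
Define the nonnegative variables
\[
Y_1=V-D,\qquad Y_2=V-\widetilde D,\qquad Y_3=0,\qquad Y_4=V-V',
\]
and let $f_i(\lambda)=\E\,e^{-\lambda Y_i/2}$. We have $Y_1=h_K(G)^2$ and $Y_2=h_{K\cap L}(G)^2+Y_4$. The variable $Y_4$ is $\chi^2_1$ and is independent of $(L,P_LG)$, hence of $h_{K\cap L}(G)$. Dividing \eqref{laplace} by $\sqrt{1+\lambda}$ thus gives
\[
f_1-f_2=\gamma(f_3-f_4).
\]
For fixed $L$, each $Y_i$ is a function of $G$ that is positively homogeneous of degree two. Rescaling $G$ shows that, for $a\ge0$,
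\[
\E\,e^{-aV/2-\lambda Y_i/2}=(1+a)^{-j/2}f_i\{\lambda/(1+a)\}.
\]
By uniqueness of Laplace transforms on $[0,\infty)^2$, the laws $\mu_i$ of $(V,Y_i)$ satisfy $\mu_1-\mu_2=\gamma(\mu_3-\mu_4)$. Integrating $\varphi(x,x-y)$ against this identity gives \eqref{onestep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slicing}]
Let $L_0\subset L_1\subset\dots\subset L_N$, with $\dim L_j=j$, be a uniformly distributed flag of subspaces, independent of $G$. Put $V_j=|P_{L_j}G|^2$, $K_j=\conv(C\cap L_j\cap\B)$ and
\[
D_j=V_j-h_{K_j}(G)^2,\qquad \widetilde D_j=V_{j-1}-h_{K_j\cap L_{j-1}}(G)^2 .
\]
Then $D_0=V_0=0$, and $D_N=\dist^2(G,C)$ by \eqref{pyth}. Since $K_{j-1}\subset K_j\cap L_{j-1}\subset\B\cap L_{j-1}$,
\begin{equation}\label{order}
0\le\widetilde D_j\le D_{j-1}.
\end{equation}
Write $\varphi_j=\E\varphi(V_N,V_j)=\E\varphi(|G|^2,G_1^2+\dots+G_j^2)$.

Condition on $L_j$. Then $P_{L_j}G$ is standard normal in $L_j$, the subspace $L_{j-1}$ is a uniform hyperplane of $L_j$, the variable $V_N-V_j$ is $\chi^2_{N-j}$, and these three are independent. Apply Lemma~\ref{step} in $L_j$ to the cone $C\cap L_j$ and the function $(x,y)\mapsto\E\varphi(x+\chi^2_{N-j},y)$. The expression in braces in \eqref{onestep} is $\varphi_j-\varphi_{j-1}$, whatever $L_j$ is. The constant $\gamma$ is the conditional probability that a uniform half of $L_j$ misses $C$, so its mean is $\gamma_j(C)$. Averaging over $L_j$ and using \eqref{order},
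\begin{align}
\E\varphi(V_N,D_j)&=\E\varphi(V_N,\widetilde D_j)+\gamma_j(C)(\varphi_j-\varphi_{j-1})\notag\\
&\le\E\varphi(V_N,D_{j-1})+\gamma_j(C)(\varphi_j-\varphi_{j-1}).\label{telescope}
\end{align}
Summing over $j$ gives
\[
\E\varphi(V_N,D_N)\le\varphi_0+\sum_{j=1}^N\gamma_j(C)(\varphi_j-\varphi_{j-1})=\sum_{j=0}^Nw_j(C)\varphi_j .
\]
This is \eqref{master}, and the choice $\varphi(x,y)=1\{y>t\}$ gives \eqref{chibar}.

If $C$ is convex, then $K_j=C\cap L_j\cap\B$. So $\widetilde D_j=D_{j-1}$ and equality holds throughout.

Conversely, suppose that \eqref{chibar} is an equality for all $t$. Then so is each inequality \eqref{telescope} with $\varphi=1\{y>t\}$. By \eqref{order}, $\widetilde D_j=D_{j-1}$ almost surely. Since $G$ is independent of the flag, and support functions are continuous and determine compact convex sets, $K_j\cap L_{j-1}=K_{j-1}$ almost surely. Hence $K_N\cap L_j=K_j$ almost surely for all $j$.

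We may assume that $E=\operatorname{span}C$ has dimension $e\ge1$. Take $j=N-e+1$. Then $L_j\cap E$ is almost surely a line, uniformly distributed in $E$. Every cone in a line is convex, so $K_j\subset C$. Thus, for almost every unit vector $u\in E$, if $u$ lies in $\conv C=\{tv:t\ge0,\ v\in K_N\}$ then $u\in C$. The convex cone $\conv C$ has nonempty interior in $E$, so $C$ is dense in it. As $C$ is closed, $C=\conv C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{least}]
Write $\ell=\ell(C)$ and $\nu=\nu(C)$. The cone $\I^{1/2}C$ has the same index as $C$, so for the upper bound we may take $\I$ to be the identity. A half-subspace of dimension $j\ge\ell+2$ contains a subspace of dimension $\ell+1$, so $\gamma_j(C)=0$ for such $j$. If $\nu=\ell$, then also $\gamma_{\ell+1}(C)=0$. If $\nu=\ell+\frac12$, then $\gamma_{\ell+1}(C)\le\frac12$, because two opposite halves of an $(\ell+1)$-dimensional subspace cannot both miss $C$. Since $Q_j$ increases with $j$, the right side of \eqref{chibar} is at most $Q_\nu(t)$ in both cases.

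For the lower bound we let the information degenerate, as Perlman (1969) did for convex cones. Choose a set $H=L+\{t\omega:t\ge0\}$ that misses $C$, where $L$ is a subspace of dimension $\ell$. Here $\omega=0$ if $\nu=\ell$, and $\omega$ is a unit vector orthogonal to $L$ otherwise. Let $E$ be the orthogonal complement of the span of $H$. By compactness there is $\kappa>0$ such that
\[
\kappa|v|\le\dist(v,H)\le(\omega^Tv)_-+|P_Ev|\qquad(v\in C).
\]
For $\tau\ge1$ put $A_\tau=P_L+\tau\omega\omega^T+\tau^2P_E$. If $y=A_\tau v$ with $v\in C$, then
\[
\kappa|v|\le\tau^{-1}(\omega^Ty)_-+\tau^{-2}|y| .
\]
It follows that $|P_Ly|\le|v|\le2|y|/(\kappa\tau)$. If $\omega^Ty>0$, the first term on the right vanishes, and $\omega^Ty\le\tau|v|\le|y|/(\kappa\tau)$. Since $|P_Hy|^2=|P_Ly|^2+(\omega^Ty)_+^2$, we obtain $|P_Hy|\le3|y|/(\kappa\tau)$ on $A_\tau C$.

A point of a closed cone nearest to $x$ has norm at most $|x|$, and $P_H$ is $1$-Lipschitz. Therefore
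\[
\dist(x,A_\tau C)\ge|P_Hx|-3|x|/(\kappa\tau).
\]
With $\I=A_\tau^2$, Fatou's lemma gives
\[
\liminf_{\tau\to\infty}\pr\{\dist^2(G,A_\tau C)>t\}\ge\pr(|P_HG|^2>t)=Q_\nu(t)
\]
for all $t\ge0$. This proves \eqref{lf}.

Finally, \eqref{reduction} gives $\limsup_n\pr(\Lambda_n>t)\le\pr\{\dist^2(G,\I^{1/2}\T)\ge t\}$. Since $Q_{\nu(\T)}$ is continuous on $(0,\infty)$, \eqref{valid} follows from \eqref{lf}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{waist}]
Let $C$ be the cone generated by $A$. By hypothesis $\gamma_{m+1}(C)=0$, so $w_j(C)=0$ for $j>m$. For $\theta<\pi/2$, a unit vector $x$ lies outside $A_\theta$ exactly when $\dist(x,C)>\sin\theta$. Taking $\varphi(x,y)=1\{y>x\sin^2\theta\}$ in \eqref{master} gives
\[
1-\sigma(A_\theta)\le\pr(G_1^2+\dots+G_m^2>|G|^2\sin^2\theta)=1-\sigma\big((S^{N-1-m})_\theta\big).
\]
The right side tends to $0$ as $\theta\uparrow\pi/2$, which settles the case $\theta\ge\pi/2$.
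\end{proof}

\begin{proof}[Proof of Proposition~\ref{universal}]
Label the categories $0,\dots,k$. Let $e_1,\dots,e_k$ be the standard basis of $\real^k$, and set $e_0=e_{k+1}=0$. Category $i$ has probability proportional to $\exp(e_i^T\eta)$, and $\Psi(\eta)=\nabla^2\psi(\eta)$ is the covariance matrix of $e_Y$. Put $a_i=e_{i+1}-e_i$ for $0\le i\le k$. These vectors span $\real^k$ and sum to zero.

Every positive probability vector corresponds to some $\eta$. So we can choose $\eta^{(i)}=\eta^{(i)}(\tau)$ under which, as $\tau\to\infty$, the categories $i$ and $i+1$ modulo $k+1$ each have probability tending to $\frac12$. Then $\Psi_i=\Psi(\eta^{(i)})\to a_ia_i^T/4$.

Write $\Omega(B)=\sum_{j=1}^{kr}\{\tr(A_j^TB)\}^2$. Since the $a_i$ span $\real^k$, there are $x_{ij}\in\real^r$ with $A_j=\sum_{i=0}^ka_ix_{ij}^T$. Let $I$, $J$ and $S$ be uniform on $\{0,\dots,k\}$, $\{1,\dots,kr\}$ and $\{-1,1\}$, respectively. Let $S'$ be a possibly empty vector of $p-r-k(r+1)$ random signs, and take all these variables independent. With $f_1,\dots,f_{kr}$ the standard basis of $\real^{kr}$ and $\varepsilon>0$, define
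\[
X_1=\varepsilon Sx_{IJ},\qquad X_2=(e_I,\,Sf_J,\,S').
\]
Choose the true nuisance parameters so that $\overline\eta_1+\beta_2X_2=\eta^{(I)}$.

Consider a perturbation of the parameter whose $\beta_1$ component is $B/\varepsilon$. It changes the linear predictor by
\[
z=b_I+S(Bx_{IJ}+g_J)+\Gamma S',
\]
where $b_0,\dots,b_k,g_1,\dots,g_{kr}\in\real^k$ and the matrix $\Gamma$ are linear coordinates for the perturbation of $(\overline\eta_1,\beta_2)$. The information is the quadratic form $\E\{z^T\Psi(\eta^{(I)}+\varepsilon S\beta_{01}x_{IJ})z\}$. Let $\varepsilon\to0$ with $\tau$ fixed. The cross terms vanish by symmetry of the signs, and the form converges to
\[
\frac1{k+1}\sum_{i}\big\{b_i^T\Psi_ib_i+\tr(\Gamma^T\Psi_i\Gamma)\big\}
+\frac1{kr(k+1)}\sum_{i,j}(Bx_{ij}+g_j)^T\Psi_i(Bx_{ij}+g_j).
\]
Its nuisance block is positive definite. Hence the Schur complement, which is $\varepsilon^{-2}$ times the efficient information, converges to
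\begin{equation}\label{profile}
\frac1{kr(k+1)}\sum_j\min_{g\in\real^k}\sum_i(Bx_{ij}+g)^T\Psi_i(Bx_{ij}+g).
\end{equation}
Now let $\tau\to\infty$. The limit of $\sum_i\Psi_i$ is positive definite, so the $j$th minimum converges to
\[
\frac14\min_g\sum_i(a_i^TBx_{ij}+a_i^Tg)^2=\frac{\big(\sum_ia_i^TBx_{ij}\big)^2}{4(k+1)}=\frac{\{\tr(A_j^TB)\}^2}{4(k+1)} .
\]
Here we used that $(a_i^Tg)_{0\le i\le k}$ ranges over all vectors with zero sum. Thus \eqref{profile} converges to a positive multiple of $\Omega$.

Take $\tau\to\infty$ and $\varepsilon=\varepsilon(\tau)$ small enough. The nuisance block and the Schur complement are then eventually positive definite, and hence so is $\I$. The integrability in Condition~\ref{C2} holds because $X$ has finite support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ranktest}]
We first check Condition~\ref{C1}. The log-likelihood is concave. The score $F(X)^T[T(Y)-\E\{T(Y)\mid X\}]$ has mean zero and covariance $\I$, and the Hessian is $-\I(X,\xi)$. The required expansion follows from Taylor's theorem, the central limit theorem and the uniform law of large numbers, which applies by Condition~\ref{C2}.

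Next we find the tangent cone. Multiplying $\beta_1$ on both sides by invertible matrices preserves ranks and indices, so we may assume that $\beta_{01}$ has upper left block $I_s$ and is zero elsewhere. For a small matrix $U$, partitioned accordingly,
\[
\rank(\beta_{01}+U)=s+\rank\{U_{22}-U_{21}(I_s+U_{11})^{-1}U_{12}\}.
\]
The map that replaces $U_{22}$ by the matrix in braces is a local diffeomorphism whose derivative at $0$ is the identity. It carries the hypothesis locally onto the closed cone
\[
\T_1=\{U:\rank(U_{22})\le d-s\}.
\]
Passing from $\Xi^{\res}$ to its closure affects neither the tangent cone nor regularity. So $\Xi^{\res}$ is Chernoff regular at $\xi_0$, with $\T=\T_1\times\real^{N-kr}$.

A subspace misses $\T$ exactly when its projection to the block $U_{22}$ is injective and the image contains no nonzero matrix of rank at most $d-s$. The same is true for $\T_1$. Both cones are symmetric, so $\nu(\T)=\nu(\T_1)=\ell_s$. Proposition~\ref{chernoff} and Theorem~\ref{least} now give (a).

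For (b), let $\Omega$ denote the efficient information. The $\beta_1$ component of a $N(0,\I^{-1})$ vector is $N(0,\Omega^{-1})$. Minimising first over the unrestricted coordinates shows that $\Lambda$ has the law of $\dist^2(G,\Omega^{1/2}\T_1)$, with $G$ now in $\real^{kr}$. This law does not change when $\Omega$ is multiplied by a positive constant. It is also weakly continuous in $\Omega$, since for invertible $A$ and $A'$,
\[
\dist(x,A'\T_1)\le\dist(x,A\T_1)+\|A'A^{-1}-I_{kr}\|\,|x| .
\]
By Theorem~\ref{least}, there is a sequence of positive definite forms along which the law tends to $\chi^2_{\ell_s}$. Proposition~\ref{universal} approximates each of them, and a diagonal choice proves (b).

If $t$ is the $1-\alpha$ quantile of $\chi^2_{\ell^*}$, then \eqref{valid} gives $\limsup_n\pr(\Lambda_n>t)\le\alpha$ at every null point. If $t$ is smaller, choose $s$ with $\ell_s=\ell^*$. By (b), there is a model with $\liminf_n\pr(\Lambda_n>t)\ge\pr(\Lambda>t)>\alpha$.
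\end{proof}

\begin{proof}[Proof of Corollary~\ref{values}]
(a) The formula for $\ell_s$ is (F1). The number $\rho(j)$ depends only on the largest power of two dividing $j$, and increases with it. Finally, $8a+2^b\le2(4a+b)+2$ for $0\le b\le3$.

(b) Linear maps $f:\real^{k\times r}\to\real^m$ correspond to bilinear maps $(x,y)\mapsto f(xy^T)$. The bilinear map is nonsingular exactly when the kernel of $f$ contains no matrix of rank one. Hence $\ell_0=kr-k\#r$. Since $\ell_1=c=kr-(k+r-1)$, the claim follows from (F2).

(c) This parity argument is known [see Falikman, Friedland and Loewy (2002)]. We may assume $s<d$. Consider the complex cone of $(k-s)\times(r-s)$ matrices of rank at most $d-s$. Real subspaces are Zariski dense in the complex Grassmannian. So by (F3), a generic real subspace of dimension $c$ misses the cone, and $\ell_s\ge c$. Likewise, the complexification of a generic real subspace of dimension $c+1$ meets the cone in exactly $\delta(k-d,r-d,d-s)$ complex lines. Conjugation permutes these lines, and their number is odd, so one of them contains a nonzero real matrix. The set of subspaces that contain a unit vector of a given closed cone is closed. Hence no subspace of dimension $c+1$ misses the real cone, and $\ell_s=c$.
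\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Adams, J. F. (1962). Vector fields on spheres. \emph{Ann. of Math.} 75, 603--632.
\item Adams, J. F., Lax, P. D. and Phillips, R. S. (1965). On matrices whose real linear combinations are nonsingular. \emph{Proc. Amer. Math. Soc.} 16, 318--322.
\item Akopyan, A. and Karasev, R. (2020). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In \emph{Geometric Aspects of Functional Analysis}. Springer. arXiv:1808.07350.
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.
\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.
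\item Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2018). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalized linear models. \emph{Statistics} 52, 1005--1024.
\item Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. \emph{Quant. Econ.} 10, 1787--1824.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\item Concordet, D. (2026). Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761.
\item Cragg, J. G. and Donald, S. G. (1993). Testing identifiability and specification in instrumental variable models. \emph{Econometric Theory} 9, 222--240.
\item Cragg, J. G. and Donald, S. G. (1997). Inferring the rank of a matrix. \emph{J. Econometrics} 76, 223--250.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.
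\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Falikman, D., Friedland, S. and Loewy, R. (2002). On spaces of matrices containing a nonzero matrix of bounded rank. \emph{Pacific J. Math.} 207, 157--176.
\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Ann. Statist.} 22, 1993--2010.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\real^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 84--106. Springer.
\item Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 178--215.
\item Harris, J. and Tu, L. W. (1984). On symmetric and skew-symmetric determinantal varieties. \emph{Topology} 23, 71--84.
\item Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
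\item Kodde, D. A. and Palm, F. C. (1986). Wald criteria for jointly testing equality and inequality restrictions. \emph{Econometrica} 54, 1243--1248.
\item McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 926--963.
\item Perlman, M. D. (1969). One-sided testing problems in multivariate analysis. \emph{Ann. Math. Statist.} 40, 549--567.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.
\item Santal\'o, L. A. (1976). \emph{Integral Geometry and Geometric Probability}. Addison-Wesley.
\item Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. \emph{Biometrika} 71, 561--567.
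\item Shapiro, A. (1985). Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika} 72, 133--144.
\item Sumi, T., Miyazaki, M. and Sakata, T. (2017). Typical ranks for 3-tensors, nonsingular bilinear maps and determinantal ideals. \emph{J. Algebra} 471. arXiv:1512.08452.
\item Yee, T. W. and Hastie, T. J. (2003). Reduced-rank vector generalized linear models. \emph{Stat. Model.} 3, 15--41.
\end{list}}

\end{document}
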